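# The Exact Price of Discretely Controlled Observations in Quickest Detection and Hidden Markov Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract:** A hidden finite-state Markov chain drives the drift of a Brownian motion. An agent must decide when to stop, and sees the Brownian motion only at adaptively chosen times, each of which uses up an observation right. We find the exact asymptotic loss relative to continuous observation. With $n$ rights in hand, or with rights arriving at Poisson rate $n$, the excess Bayes risk is $(K+o(1))/n^2$, where $K$ is the value of an explicit allocation problem. With a fee $\kappa$ per observation it is $(K'+o(1))\kappa^{2/3}$. For quickest detection this holds for any number of states and channels, every prior, and almost every delay cost. No ellipticity and no regularity of the stopping boundary are assumed. In Shiryaev's Wiener disorder problem it holds for all parameters, and the lump sum constant solves a sublinear differential equation.

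## 1. INTRODUCTION

The Bayesian theory of quickest detection goes back to Shiryaev (1963). In its continuous time form, a Brownian motion $X$ acquires a drift $\alpha$ at a time $\Theta$ with hazard rate $\lambda$. An agent who watches $X$ chooses an alarm time $\tau$ to minimize
$$P(\tau<\Theta)+cE[(\tau-\Theta)^+].$$
It is optimal to stop when the posterior probability of disorder reaches a threshold.

Many extensions share one form: the drift is a function of a hidden finite-state Markov chain. This covers several possible sizes of the change, several sensors, phase-type disorder times, and joint detection and diagnosis. The posterior is then a diffusion on a simplex. It is usually degenerate, and even its hypoellipticity depends on the model (Bayraktar and Wang, 2025).

Another line of work restricts the observations. Dayanik (2010) treats a fixed schedule. Bayraktar and Kravitz (2015) let the agent choose the schedule adaptively, using either a lump sum of $n$ observation rights or rights that arrive by a Poisson process; Geng et al. (2014) study a discrete time counterpart. Dyrssen and Ekström (2018) and Bayraktar et al. (2022) charge a fee for each observation. These papers describe optimal strategies through recursions. Bayraktar and Kravitz also prove that the lump sum value converges to Shiryaev's, but leave the rate open. They suggest the order $n^{-1/2}$ for a grid approximation, and expect their two models to converge at comparable speeds.

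We determine the rate and the constant in all three observation models, for general hidden chains. Let $v$ be the value under continuous observation, $\Pi$ the posterior, and $\tau^*$ the optimal stopping time. If about $nB(t)$ rights are received by time $t$, then $n^2$ times the excess risk converges to
$$\inf\Big\{E\int_0^{\tau^*}\frac{\Gamma(\Pi_t)}{\rho_t^2}\,dt\ :\ \int_0^t\rho_s\,ds\le B(t)\text{ for all }t\Big\}.$$
Here $n\rho_t$ is the sampling frequency. The function $\Gamma$ measures the curvature of $v$ along the commutators of the generator with the drifts.

Discrete observation causes two losses. The first is that the alarm is late. On a grid of mesh $h$ this typically costs order $h$ (Dupuis and Wang, 2005). The second is that the path between observations is lost, which costs order $h^2$. The mechanism behind the second loss is known from the pathwise approximation of stochastic differential equations; see Clark and Cameron (1980) and, for adaptive sampling, Müller-Gronbach (2004). There the loss is a power of the error and the horizon is fixed. Here the loss is measured by a function that may have kinks, the horizon is the hitting time of an unknown set, and the budget binds on every path. Our main task is to show that a vanishing fraction of the budget pushes the first loss below the second, whatever the shape of that set.

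Several of our tools adapt known ideas. The smoothing estimate is of the type proved by Kusuoka and Stroock (1987). Quadratic growth and nondegeneracy are classical for obstacle problems (Caffarelli, 1998), and we obtain the latter by a Bernstein-type calculation. Discarding a null set of parameters is in the spirit of generic regularity (Figalli et al., 2020). Shortening steps near a boundary goes back to Muller (1956).

The paper is organized as follows. Section 2 sets up the problem. Section 3 states the main theorem and applies it to the Wiener disorder problem. Section 4 states the estimates for the two losses. Sections 5, 6 and 7 contain the proofs, and Section 8 is an appendix on integration by parts.

## 2. THE HIDDEN MARKOV PROBLEM WITH OBSERVATION RIGHTS: SETUP, REGULAR PARAMETERS

### 2.1. Review of the Continuous Observation Problem

Let $\xi$ be a Markov chain on $\{1,\dots,d\}$ with generator $Q$ and initial law $\pi$ in the simplex $\mathcal P$. We write $P_\pi$, or $P_i$ when $\xi_0=i$. Let $W$ be an independent Brownian motion in $\mathbb R^m$, and let
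$$X_t=\int_0^t\alpha(\xi_s)\,ds+W_t,$$
with filtration $(\mathcal F_t)$. A *rule* is a finite stopping time $\tau$ and an $\mathcal F_\tau$-measurable decision $a$ from a finite set. For $c>0$, its risk is
$$E_\pi\Big[c\int_0^\tau f(\xi_t)\,dt+g_a(\xi_\tau)\Big].\tag{2.1}$$
Let $v(\pi)=v^c(\pi)$ be the minimal risk. Put
$$U_a(\pi)=\langle g_a,\pi\rangle-v(\pi),\qquad U=\min_aU_a,\qquad S=\{U=0\},\qquad b_a=cf+Qg_a.$$

**Standing assumption.** We have $f\ge0$, the set $\{f>0\}$ can be reached from every state, and $\langle f,\pi\rangle>0$ for $\pi\in S$.

This holds if $f>0$. It also holds in every *detection problem*. By this we mean that $\Theta$ is the entrance time of a closed set of states reachable from everywhere, $f$ is the indicator of that set, and the only terminal cost is $g=1-f$. Indeed, if $\langle f,\pi\rangle=0$, stopping at a time $t\in(0,1/c)$ has risk at most $1-(1-ct)P_\pi(\Theta\le t)<1$, so $\pi\notin S$.

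We recall some filtering theory (Liptser and Shiryaev, 2001). Let $H_l=\operatorname{diag}(\alpha_l(1),\dots,\alpha_l(d))$ for $l\le m$, and set
$$A=Q^\top-\tfrac12\sum_lH_l^2,\qquad Y_l=[H_l,Q^\top]=H_lQ^\top-Q^\top H_l.$$
Let $X$ be a standard Brownian motion under $P^\circ$, and let
$$dG_t=Q^\top G_t\,dt+\sum_lH_lG_t\,dX^l_t,\qquad G_0=I.$$
Then $E_\pi[\Psi;\xi_t=i]=E^\circ[\Psi\,(G_t\pi)_i]$ for $\mathcal F_t$-measurable $\Psi\ge0$. With the $\ell^1$ norm on $\mathbb R^d$, the posterior is $\Pi_t=G_t\pi/|G_t\pi|$. It satisfies
$$d\Pi_t=Q^\top\Pi_t\,dt+\sum_l(H_l-\bar\alpha_{l,t})\Pi_t\,d\bar W^l_t,\qquad\bar\alpha_{l,t}=\langle\alpha_l,\Pi_t\rangle.\tag{2.2}$$
Every $(\mathcal F_t)$-local martingale under $P_\pi$ is an integral against the innovation process $\bar W$. Since the $H_l$ commute, we have the representation of Clark (1978):
$$G_t=e^{X_t\cdot H}R_t,\qquad\dot R_t=A(X_t)R_t,\qquad A(x)=e^{-x\cdot H}Ae^{x\cdot H}.\tag{2.3}$$
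In particular, $(G_t)_{ji}>0$ for $t>0$ whenever $j$ can be reached from $i$.

Let $\tau^*=\tau^*_\pi$ be the first time that $G_t\pi/|G_t\pi|\in S$, and let $a^*$ be the first decision with $U_a=0$ there. Let $w_i(\pi)$ be the risk of this rule under $P_i$, and put
$$\Lambda(\pi)=E_\pi\int_0^{\tau^*}f(\xi_t)\,dt.$$
Constants $C$ depend only on the model unless we say otherwise.

**Lemma 2.1.** *The function $v$ is continuous and $(\tau^*,a^*)$ is optimal. The process $v(\Pi_t)+c\int_0^t\langle f,\Pi_s\rangle ds$ is a $P_\pi$-submartingale, and a martingale until $\tau^*$. Under each $P_i$ and under $P^\circ$, the probability of $\{\tau_\pi^*>t\}$ is at most $Ce^{-t/C}$. Finally, $E_\pi\tau^*\le C\Lambda(\pi)$.*

*Proof.* See Section 5. ∎

Thus $w$ is bounded, and $v(p)=\inf_\pi\langle w(\pi),p\rangle$ extends $v$ to a concave, Lipschitz, positively homogeneous function on $\mathbb R^d$. For nonzero $p\ge0$, the vector $w(p)=w(p/|p|)$ is a supergradient at $p$. Also, every rule satisfies
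$$\text{risk}\ \ge\ v(\pi)+E_\pi U_a(\Pi_\tau).\tag{2.4}$$

### 2.2. Regular Parameters

When a prior is fixed, we delete the states that cannot be reached from it. Then $\Pi_t$ has positive coordinates for $t>0$. For $0<\eta<c$ let
$$\Delta_\eta(\pi)=2v^c(\pi)-v^{c+\eta}(\pi)-v^{c-\eta}(\pi).$$
By concavity in $c$, this is nonnegative and nondecreasing in $\eta$.

**Definition 2.1.** The pair $(c,\pi)$ is *regular* if

- (R1) for almost every $t$, the function $v$ is differentiable at $\Pi_t$ almost surely on $\{t<\tau^*\}$;
- (R2) $\Delta_\eta(\pi)=O(\eta^2)$ as $\eta\downarrow0$.

**Proposition 2.1.** *Lebesgue almost every pair $(c,\pi)$ is regular. If there is only one terminal decision, as in any detection problem, then for every $\pi$ the pair $(c,\pi)$ is regular for almost every $c$.*

*Proof.* See Section 5. ∎

### 2.3. Observation Rights

Fix $B_0,\mu\ge0$, not both zero, and let $B(t)=B_0+\mu t$. In the $n$th problem, the number $N_t$ of rights received by time $t$ is $\lfloor nB_0\rfloor$ plus an independent Poisson process of rate $n\mu$. Rights may be stored.

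Strategies are defined as in Bayraktar and Kravitz (2015). The $j$th observation time $\psi_j$ is a function of $X_{\psi_1},\dots,X_{\psi_{j-1}}$ and of the arrival times of the first $j$ rights. It cannot precede the $j$th arrival. The agent stops and decides in the filtration generated by the observations and the arrivals.

Let $V_n(\pi)$ be the minimal risk (2.1). The lump sum model is $(B_0,\mu)=(1,0)$, and there we write $v_n$ for $V_n$. The stochastic arrival model with infinitely many rights is $(B_0,\mu)=(0,1)$. Finally, let $V^\kappa(\pi)$ be the minimal risk when rights are unlimited but each observation costs $\kappa$.

## 3. THE RATE OF CONVERGENCE TO THE CONTINUOUS OBSERVATION PROBLEM

### 3.1. The General Result

Suppose that $\pi\notin S$ has positive coordinates and that $v$ is differentiable at $\pi$. Define
$$\Gamma(\pi)=\frac1{24}\sum_{l=1}^m\ \lim_{s\to0}\frac{2v(\pi)-v(\pi+sY_l\pi)-v(\pi-sY_l\pi)}{s^2}.\tag{3.1}$$
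Lemma 4.2 shows that the limits exist. Put $\Gamma=0$ elsewhere.

A progressively measurable process $\rho\ge0$ is *admissible* if $\int_0^t\rho_s\,ds\le B(t)$ for all $t$, almost surely. We read $0/0$ as $0$.

**Theorem 3.1.** *If $(c,\pi)$ is regular, then*
$$\lim_{n\to\infty}n^2\big(V_n(\pi)-v(\pi)\big)=K:=\inf_{\rho\text{ admissible}}E_\pi\int_0^{\tau^*}\frac{\Gamma(\Pi_t)}{\rho_t^2}\,dt,\tag{3.2}$$
$$\lim_{\kappa\downarrow0}\kappa^{-2/3}\big(V^\kappa(\pi)-v(\pi)\big)=K':=3E_\pi\int_0^{\tau^*}\Big(\frac{\Gamma(\Pi_t)}4\Big)^{1/3}dt.\tag{3.3}$$
*Both constants are finite. The limit (3.2) is unchanged if the agent knows all arrival times in advance.*

*Proof.* See Section 6. ∎

If no transition changes the drift, as in sequential testing, then every $Y_l$ vanishes and $K=K'=0$. The next result shows that the rates are exact for generic drifts, provided at most one state has no transition into it.

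**Proposition 3.1.** *Suppose that the jumps $\alpha(j)-\alpha(i)$, over the pairs with $Q_{ij}>0$, are nonzero and distinct. Suppose also that at most one state has no transition into it. Then $K,K'>0$ for $\pi\notin S$.*

*Proof.* See Section 6. ∎

**Remark 3.1.** We do not know whether regularity can be dropped from Theorem 3.1. When $K=0$, the theorem gives $o(n^{-2})$ but not the true order.

### 3.2. The Wiener Disorder Problem

Let $\alpha\ne0$, and identify a posterior with the probability $x$ of disorder. Put
$$\phi(x)=\frac{2\lambda}{\alpha^2}\Big(\log\frac x{1-x}-\frac1x\Big),\qquad y(x)=\frac2{\alpha^2}\int_0^x\frac{e^{\phi(r)-\phi(x)}}{r(1-r)^2}\,dr.$$
Shiryaev's threshold $x^*$ solves $cy(x^*)=1$, and $v(x)=1-x^*+c\int_x^{x^*}y$ for $x\le x^*$ (Peskir and Shiryaev, 2006, Section 22).

**Corollary 3.1.** *For all $c,\lambda>0$ and $x\in[0,x^*)$, the limits (3.2) and (3.3) hold and are positive, with*
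$$\Gamma(x)=\frac{c\,\alpha^2\lambda^2}{24}(1-x)^4y'(x),\qquad0<x<x^*.$$
*In the lump sum model, $v_n(x)-v(x)\sim u(x)/n^2$. Here $u$ is the unique bounded solution, positive on $[0,x^*)$, of*
$$u(x)=3E_x\int_0^{\tau^*}\Gamma(\Pi_t)^{1/3}u(\Pi_t)^{2/3}\,dt.\tag{3.4}$$
*The optimal $\rho$ in that model is $(\Gamma/u)^{1/3}(\Pi_t)$ times the unspent budget.*

*Proof.* See Section 6. ∎

In differential form, (3.4) reads
$$\tfrac12\alpha^2x^2(1-x)^2u''+\lambda(1-x)u'+3\Gamma^{1/3}u^{2/3}=0,\qquad u(x^*)=0.$$

**Remark 3.2.** Table 1 of Bayraktar and Kravitz (2015) suggests much slower convergence. Its benchmark $-98.237$ corresponds to a Bayes risk of $0.0176$. At their odds threshold of about $55$, this is roughly the false alarm probability alone, so the benchmark appears to be too low.

## 4. THE TWO SOURCES OF EXCESS RISK: LOST INFORMATION, LATE ALARMS

### 4.1. Lost Information

Let $\bar G_h=E^\circ[G_h\mid X_h]$. For a positively homogeneous function $F$, define
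$$\mathcal T_hF(p)=E^\circ\Big[c\int_0^h\langle f,G_sp\rangle ds+F(G_hp)\Big],\qquad\mathcal I_hF(p)=E^\circ\big[F(\bar G_hp)-F(G_hp)\big].$$
Let $D_h=\mathcal T_hv-v$, which is nonnegative on $\mathbb R^d_+$.

Suppose an agent with posterior $\pi$ waits for time $h$, observes once, and pays $F$ of the new posterior. The expected cost is $\mathcal T_hF(\pi)+\mathcal I_hF(\pi)$. Now consider observation times $0=t_0<t_1<\cdots$, with each $t_{j+1}$ measurable for $\mathcal G_j=\sigma(X_{t_0},\dots,X_{t_j})$. Write $h_j=t_{j+1}-t_j$ and $\hat\Pi_{t_j}=E_\pi[\Pi_{t_j}\mid\mathcal G_j]$. Summing over steps, for a finite $(\mathcal G_j)$-stopping index $\nu$ we get
$$E_\pi\Big[c\int_0^{t_\nu}f(\xi_t)dt+v(\hat\Pi_{t_\nu})\Big]-v(\pi)=E_\pi\sum_{j<\nu}\big(D_{h_j}+\mathcal I_{h_j}v\big)(\hat\Pi_{t_j}).\tag{4.1}$$

The first estimate requires no smoothness.

**Lemma 4.1.** *Let $F$ be an infimum of linear functions with coefficients bounded by $C_0$. For $h\le1$ we have $0\le\mathcal I_hF\le CC_0h^{3/2}$ on $\mathcal P$. For $h\le t\wedge1$ and every $\pi$,*
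$$E_\pi\big[\mathcal I_hF(\Pi_t);\,t<\tau^*\big]\le CC_0\,h^3(t\wedge1)^{-3/2}P_\pi(\tau^*>t/2).$$

Define spaces of matrices by $\mathfrak n_0=\{0\}$, $\mathfrak n_1=\operatorname{span}\{H_l\}$, and
$$\mathfrak n_j=\mathfrak n_{j-1}+\sum_l[H_l,\mathfrak n_{j-1}]+[A,\mathfrak n_{j-2}].$$
Their union $\mathfrak n$ is an ideal in the Lie algebra generated by $A$ and the $H_l$. Hence it is invariant under conjugation by $G_t$.

**Lemma 4.2.**

*(a) On $\{\pi\in\mathcal P:U(\pi)\ge\delta\}$, for $h\le1$, we have $D_h\le C_\delta h^4$ and $\mathcal I_hv\le C_\delta h^3$.*

*(b) Let $\pi\notin S$ have positive coordinates. Then $Z\mapsto v(e^Z\pi)$ is smooth near $0$ in $\mathfrak n$.*

*(c) If in addition $v$ is differentiable at $\pi$, then the limits in (3.1) exist, and $h^{-3}\mathcal I_hv(\pi')\to\Gamma(\pi)$ as $(h,\pi')\to(0,\pi)$.*

### 4.2. Late Alarms

The next two lemmas take the place of any knowledge of the stopping boundary.

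**Lemma 4.3.** *For all $a$ and $\pi$,*
$$\sum_l\langle g_a-w(\pi),H_l\pi\rangle^2\le CU_a(\pi).\tag{4.2}$$
*If $X$ has oscillation $\omega\le1$ on an interval of length $h\le1$, then for any $s,t$ in that interval,*
$$U_a(\Pi_s)\le C\big(U_a(\Pi_t)+\omega^2+h\big).\tag{4.3}$$

**Lemma 4.4.** *For all $a$ and $\pi$,*
$$E_\pi\int_0^{\tau^*}\frac{\langle b_a,\Pi_t\rangle^2}{U_a(\Pi_t)^{1/4}}\,dt\le C\big(U_a(\pi)+\Lambda(\pi)\big)^{3/4}.$$

Together with Lemma 4.1, they give a bound that holds for every prior.

**Proposition 4.1.** *There is $k_0$ such that, for all $k\ge k_0$ and all $\pi$,*
$$v_k(\pi)-v(\pi)\le C\Big(k^{-2}\Lambda(\pi)^{1/2}+k^{-1/13}\Delta_{\eta_k}(\pi)+k^{-3}\Big),\qquad\eta_k=22k^{-29/30}.$$

Under (R2) the middle term is $o(k^{-2})$, because $1/13+29/15>2$. The coefficient of the first term is small when little time remains. This is why the boundary contributes nothing to $K$.

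The results of this section are proved in Section 7.

## 5. PROOFS FROM SECTION 2

**Proof of Lemma 2.1.** The vector $\int_0^1e^{sQ}f\,ds$ is strictly positive. It equals $f+Q\chi$, where $\chi=\int_0^1(1-s)e^{sQ}f\,ds$. By Dynkin's formula every rule, randomized or not, satisfies
$$E_\pi\tau\le C\Big(1+E_\pi\int_0^\tau f(\xi_t)dt\Big).\tag{5.1}$$
So nearly optimal rules have $E_\pi\tau\le C$, and truncating them at $T$ adds at most $C/T$ to the risk. Finite horizon values are Lipschitz, so $v$ is continuous. Optimality and the martingale statements now follow from the general theory (Peskir and Shiryaev, 2006, Chapter I).

Choose $T_0$ with $P_\pi(\tau^*_\pi\le T_0)\ge1/2$ for all $\pi$. The densities $|G_{T_0}\pi|$ and their reciprocals are bounded in $L^2(P^\circ)$, uniformly in $\pi$. By Cauchy–Schwarz, the probability of $\{\tau^*_\pi\le T_0\}$ is therefore uniformly positive under $P^\circ$ and every $P_i$. The pair $(\xi_t,G_t\pi/|G_t\pi|)$ is Markov under $P_i$, and its second component is Markov under $P^\circ$. Iteration gives the exponential tails.

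For the last claim, let $3\delta=\min_S\langle f,\cdot\rangle$. Suppose first that $\langle f,\pi\rangle\ge2\delta$, and let $\sigma$ be the first time that $\langle f,\Pi\rangle\le\delta$. Then $E_\pi[\tau^*\wedge\sigma]\le\Lambda(\pi)/\delta$. Itô's formula for $\langle f,\Pi-\pi\rangle^2$ gives $P_\pi(\sigma<\tau^*)\le CE_\pi[\tau^*\wedge\sigma]$. The expected time remaining after $\sigma$ is bounded, so $E_\pi\tau^*\le C\Lambda(\pi)$.

The compact set $\{\langle f,\pi\rangle\le2\delta\}$ is disjoint from $S$. On it, $\Lambda(\pi)=E^\circ\int_0^{\tau^*_\pi}\langle f,G_t\pi\rangle dt$ is positive, and lower semicontinuous by Fatou's lemma. It is therefore bounded below there. ∎

**Proof of Proposition 2.1.** A concave function of one variable has a second order expansion almost everywhere. So for each $\pi$, (R2) holds for almost every $c$. For each $c$, the function $v$ is differentiable almost everywhere, and $G_t$ is invertible. By Fubini's theorem, (R1) holds for almost every $\pi$. This proves the first claim.

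For the second, we show that (R2) implies (R1) when there is one decision. Fix $t>0$, a state $i$, and a sign. Obtain $p^\epsilon$ from $\Pi_t$ by multiplying coordinate $i$ by $1\pm\epsilon$. Let $\tau_\epsilon=\tau^*$ on $\{\tau^*\le t\}$. Otherwise let $\tau_\epsilon$ follow, from time $t$, the optimal rule for the prior $p^\epsilon/|p^\epsilon|$. Since $w$ is bounded, its risk is at most $v(\pi)+C\epsilon$.

By (2.4), $U(\Pi_{\tau_\epsilon})\to0$ in probability, so $(\tau^*-\tau_\epsilon)^+\to0$ in $L^1$. Using $\tau_\epsilon$ at cost $c-\eta$ and $\tau^*$ at cost $c+\eta$ gives
$$\eta\Big(E_\pi\int_0^{\tau_\epsilon}f(\xi_s)ds-\Lambda(\pi)\Big)\le\Delta_\eta(\pi)+C\epsilon.$$
Take $\eta=\sqrt\epsilon$. It follows that $\int_{\tau^*}^{\tau_\epsilon}f(\xi_s)ds$ and $\int_{\tau^*}^{\tau_\epsilon}\langle f,\Pi_s\rangle ds$ tend to zero in $L^1$. Since $\langle f,\Pi_{\tau^*}\rangle>0$, we get $\tau_\epsilon\to\tau^*$ in probability. The chain does not jump at the predictable time $\tau^*$, so the realized costs converge in $L^1$.

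Conditioning on $\mathcal F_t$ and $\xi_t=i$ yields $w_i(p^\epsilon)\to w_i(\Pi_t)$ in probability on $\{t<\tau^*\}$. But $w_i(p^\epsilon)$ converges to a one-sided partial derivative of $v$ at $\Pi_t$. Hence both one-sided derivatives agree. A concave function with all partial derivatives at a point is differentiable there. ∎

## 6. PROOFS FROM SECTION 3

**Proof of Theorem 3.1.** We may assume $\pi\notin S$. Constants may depend on $\pi$, $B_0$ and $\mu$. We write $E=E_\pi$ and $\Gamma_t=\Gamma(\Pi_t)$.

**Step 1. Convergence of posteriors.** Consider observation sequences as in (4.1), with mesh tending to zero uniformly. In (2.3), replace $X$ by its last observed value and normalize. This gives $\mathcal G_j$-measurable vectors $\tilde\Pi_{t_j}\in\mathcal P$. The error $e_n=\max_{t_j\le T}|\tilde\Pi_{t_j}-\Pi_{t_j}|$ is at most $2$ and tends to zero on every path. On $\{t_j\le T\}$ we have $|\hat\Pi_{t_j}-\tilde\Pi_{t_j}|\le E[e_n\mid\mathcal G_j]$. By Doob's inequality,
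$$\max_{t_j\le T}|\hat\Pi_{t_j}-\Pi_{t_j}|\to0\quad\text{in probability}.\tag{6.1}$$
Put $\Gamma^n_t=h_j^{-3}\mathcal I_{h_j}v(\hat\Pi_{t_j})$ on $[t_j,t_{j+1})$. By (R1) and Lemma 4.2(c), for almost every $t$,
$$\Gamma^n_t\to\Gamma_t\quad\text{in probability on }\{t<\tau^*\}.\tag{6.2}$$

**Step 2. The lower bound.** Allow the agent to know $N$. Suppose that, along a subsequence, some strategies have excess risk $(K_1+o(1))n^{-2}$. There are $\epsilon_n\to0$ such that, with probability tending to one,
$$N_t\le nB(t)+n\epsilon_n(1+t)\quad\text{for all }t.$$
The excess risk given $N$ is nonnegative. We may therefore fix such a path of $N$ for which it is at most $(K_1+o(1))n^{-2}$.

Let $\tau_n$ be the stopping time. Add free observations at $\tau_n$ and at all multiples of $n^{-1/2}$. No information arrives between observations, so the enlarged sequence has the form required in (4.1). Put $\rho^n_t=1/(nh_j)$ on $[t_j,t_{j+1})$. Then
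$$\int_0^t\rho^n_s\,ds\le\frac{N_t+n^{1/2}t+2}n\le B(t)+o(1)(1+t),$$
and (4.1) gives
$$E\int_0^{\tau_n}\Gamma^n_t(\rho^n_t)^{-2}dt\le K_1+o(1).\tag{6.3}$$

By (2.4), $U(\Pi_{\tau_n})\to0$ in probability, so $P_\pi(\tau_n\le t<\tau^*)\to0$. Along a further subsequence, $1_{\{t<\tau_n\}}\Gamma^n_t\to\Gamma_t$ almost everywhere on $\{t<\tau^*\}$.

Any sequence of nonnegative functions has convex combinations of its tails that converge almost everywhere in $[0,\infty]$ (Delbaen and Schachermayer, 1994, Lemma A1.1). Let $\rho$ be such a limit for $(\rho^n)$. It is admissible by Fatou's lemma. By (6.3), the convexity of $x^{-2}$, and Fatou's lemma, for each $r$,
$$E\int_0^{\tau^*}\inf_{n\ge r}\big(1_{\{t<\tau_n\}}\Gamma^n_t\big)\rho_t^{-2}dt\le K_1.$$
Letting $r\to\infty$ gives $K\le K_1$.

**Step 3. The first stage of a good strategy.** Fix an admissible $\rho$, a number $\epsilon\in(0,1/2)$, an integer $T\ge1$, and $0<\delta<U(\pi)/2$. Let $\tau_\delta$ be the first time that $U(\Pi)\le\delta$.

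We first make $\rho$ depend on finitely many observations. On the grid of mesh $2^{-q}$, let $\rho^{(q)}$ vanish on the first interval. On each later interval, take the average of $\rho\wedge M$ over the preceding interval, and condition it under $P^\circ$ on the grid values of $X$ seen so far. Conditioning on all grid values gives the same result, so $\rho^{(q)}$ is admissible. It converges in measure to $\rho\wedge M$ on $[0,T]$.

Put $\rho'=(1-2\epsilon)\rho^{(q)}+\epsilon B(T)/T$. Then $\int_0^t\rho'\le(1-\epsilon)B(t)$ for $t\le T$. By Lemma 4.2, $\Gamma_t$ is bounded before $\tau_{\delta/2}$. For suitable large $M$ and $q$, the finite quantity
$$J=E\int_0^{T\wedge\tau_{\delta/2}}\Gamma_t(\rho'_t)^{-2}dt$$
therefore satisfies
$$J\le(1-2\epsilon)^{-2}E\int_0^{\tau^*}\Gamma_t\rho_t^{-2}dt+\epsilon.\tag{6.4}$$

Divide each grid interval into $\lceil n\rho'2^{-q}\rceil$ equal parts. Observe at the division points that are at least $n^{-3/4}$. Let $\sigma$ be the first of them at which $U(\hat\Pi)\le\delta$, or $T$ if there is none earlier. By (6.1), with probability tending to one,
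$$T\wedge\tau_{2\delta}\le\sigma\le T\wedge\tau_{\delta/2}.\tag{6.5}$$
Let
$$\mathcal E_n=E\Big[c\int_0^\sigma f(\xi_t)dt+v(\hat\Pi_\sigma)\Big]-v(\pi).$$
In (4.1), the first step contributes $O(n^{-9/4})$ and the remaining terms $D_{h_j}$ contribute $O(n^{-3})$. By Lemma 4.2(a), (6.2) and bounded convergence,
$$\limsup_nn^2\mathcal E_n\le J.\tag{6.6}$$

For $t_j\le s$ we have $|\hat\Pi_{t_j}-\pi|\le E[\sup_{t\le s}|\Pi_t-\pi|\mid\mathcal G_j]$. Doob's inequality then gives
$$P_\pi(\sigma\le s)\le C_rs^r\quad\text{for every }r,\tag{6.7}$$
with $C_r$ independent of $n,\delta,T$ and $\rho'$.

**Step 4. The second stage.** At time $\sigma$, start a lump sum strategy for the prior $\hat\Pi_\sigma$ with $k=\lfloor\epsilon nB(\sigma)/3\rfloor$ rights, optimal to within $n^{-3}$.

Except with probability $O(n^{-3})$, we have $N_t\ge(1-\epsilon/3)nB(t)$ for all $t\ge n^{-3/4}$. The two stages use at most $(1-2\epsilon/3)nB(t)+O(1)$ rights by time $t$, so they are then feasible. If a right is ever missing, stop at once. This adds $O(n^{-3})$ to the risk.

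To apply Proposition 4.1, note that for every $c'>0$,
$$v^{c'}(\pi)\le E\Big[c'\int_0^\sigma f(\xi_t)dt+v^{c'}(\hat\Pi_\sigma)\Big],$$
since the right side is the risk of a rule with continuous observation. Taking $c'=c\pm\eta$ gives
$$E\Delta_\eta(\hat\Pi_\sigma)\le\Delta_\eta(\pi)+2\mathcal E_n.\tag{6.8}$$
We also have $\eta\Lambda\le v-v^{c-\eta}\le\eta\Lambda+\Delta_\eta$. Taking $c'=c-\eta$ therefore gives
$$E\Lambda(\hat\Pi_\sigma)\le\Lambda(\pi)-E\int_0^\sigma f(\xi_t)dt+\frac{\Delta_\eta(\pi)+\mathcal E_n}\eta.$$
With $\eta=1/n$, (R2) and (6.5) show that
$$\limsup_nE\Lambda(\hat\Pi_\sigma)\le\theta:=E\int_{T\wedge\tau_{2\delta}}^{\tau^*}f(\xi_t)dt.$$

By (6.7), $EB(\sigma)^{-4}\le C$, and $k\ge n^{0.999}$ except with probability $O(n^{-3})$. Since $0.999\,(1/13+29/15)>2$, (6.8) shows that the last two terms in Proposition 4.1 contribute $o(n^{-2})$. Apply Cauchy–Schwarz to the first term and add (6.6). We obtain
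$$\limsup_nn^2\big(V_n(\pi)-v(\pi)\big)\le J+C\epsilon^{-2}\theta^{1/2}.$$
The right side is finite, so $K<\infty$ by Step 2. As $\delta\downarrow0$ and $T\uparrow\infty$ we have $\theta\to0$. Now use (6.4), let $\epsilon\downarrow0$, and minimize over $\rho$. This proves (3.2).

**Step 5. Fees.** Put $n=\kappa^{-1/3}$. For a nearly optimal strategy, (5.1) shows that the expected number of free observations added up to $\tau_n$ in Step 2 is $O(n^{1/2})$. Thus $n^2$ times the excess risk is at least
$$E\int_0^{\tau_n}\big(\Gamma^n_t(\rho^n_t)^{-2}+\rho^n_t\big)dt-o(1).$$
Since $\inf_{\rho>0}(\Gamma\rho^{-2}+\rho)=3(\Gamma/4)^{1/3}$, Fatou's lemma gives the lower bound.

For the upper bound, repeat Steps 3 and 4 with $k=\lfloor\epsilon n\rfloor$ and with $\rho'$ approximating $\epsilon+(2\Gamma_t)^{1/3}1_{\{t<\tau_{\delta/2}\}}$. The expected fees are at most $n^{-2}(E\int_0^\sigma\rho'+\epsilon+o(1))$. The same limits give finiteness and (3.3). ∎

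**Proof of Proposition 3.1.** Let $\mathfrak m\subset\mathfrak n$ be the smallest space that contains the $Y_l$ and is closed under brackets with $A$ and the $H_l$. The matrix $e_je_i^\top$ is a joint eigenvector of the maps $[H_l,\cdot]$, with eigenvalue $\alpha(j)-\alpha(i)$. By hypothesis, $\mathfrak m$ therefore contains it whenever $Q_{ij}>0$. Hence $\mathfrak mp+\mathbb Rp=\mathbb R^d$ for every positive vector $p$. By Lemma 4.2(b) and homogeneity, $v$ is smooth near $\Pi_t$ for $0<t<\tau^*$.

Hölder's inequality gives $E_\pi\int_0^{T\wedge\tau^*}\Gamma(\Pi_t)^{1/3}dt\le K^{1/3}B(T)^{2/3}$. So if $K$ or $K'$ vanishes, then $\Gamma(\Pi_t)=0$ on $(0,\tau^*)$. Assume this, and put
$$\Xi_t=-G_t^\top\nabla^2v(G_t\pi)G_t\ge0.$$
Fix $s>0$ and a vector $q$. For $\epsilon$ small enough given $\mathcal F_s$, the second difference
$$2v(G_t\pi)-v(G_t(\pi+\epsilon q))-v(G_t(\pi-\epsilon q))$$
is a nonnegative $P^\circ$-supermartingale on $[s,\tau^*]$, by Lemma 2.1. Fatou's lemma gives, on $\{s<\tau^*\}$,
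$$E^\circ\big[\langle q,\Xi_tq\rangle1_{\{t<\tau^*\}}\mid\mathcal F_s\big]\le\langle q,\Xi_sq\rangle.$$
The right side vanishes for $q=G_s^{-1}Y_lG_s\pi$. By continuity, $\Xi_t$ annihilates these vectors for all $s<t<\tau^*$. The matrices $G_s^{-1}Y_lG_s$, $s<t$, span $\mathfrak m$ by Fact (N) in Section 8. Also $\Xi_t\pi=0$ by homogeneity. Since $G_t(\mathfrak m\pi+\mathbb R\pi)=\mathbb R^d$, we get $\Xi_t=0$.

Thus $\nabla^2v(\Pi_t)=0$. As $\nabla^2v\le0$ nearby, also $\nabla^3v(\Pi_t)=0$. By Itô's formula, $w(\Pi_t)=\nabla v(\Pi_t)$ is constant on $(0,\tau^*)$. It tends to $g_{a^*}$ as $t\uparrow\tau^*$, by (7.3) below. Hence $U(\Pi_t)=0$ before $\tau^*$, a contradiction. ∎

**Proof of Corollary 3.1.** We can write
$$y(x)=\int_0^x\frac r{\lambda(1-r)}\,d_re^{\phi(r)-\phi(x)}<\frac x{\lambda(1-x)}.$$
Hence $y'=\phi'\big(\tfrac x{\lambda(1-x)}-y\big)>0$. By the implicit function theorem, $x^*$ is smooth in $c$, and so is $v^c(x)$ for $x<x^*$. This gives (R2), and (R1) is clear. Here $Y\pi=(0,\alpha\lambda(1-x))$, and (3.1) gives the stated $\Gamma$. It is positive, and it is bounded by Lemma 4.2.

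The right side of (3.4) defines a monotone operator. A large constant is a supersolution. A small multiple of the indicator of a compact subinterval of $(0,x^*)$ is a subsolution. Iterating from the constant gives a bounded solution $u$, positive on $[0,x^*)$.

It remains to show that any such solution equals $K$. We use the verification argument familiar from optimal liquidation (Ankirchner et al., 2014). Given an admissible $\rho$, let $r_t=1+\epsilon-\int_0^t\rho$. The process $u(\Pi_t)r_t^{-2}+\int_0^t\Gamma\rho^{-2}$ has drift
$$\frac\Gamma{\rho^2}+\frac{2u\rho}{r^3}-\frac{3\Gamma^{1/3}u^{2/3}}{r^2}\ge0,$$
by the inequality of arithmetic and geometric means. Since $r\ge\epsilon$ and $u(x^*)=0$, the cost of $\rho$ is at least $u(x)/(1+\epsilon)^2$.

Now take $\epsilon=0$ and $\rho=r(\Gamma/u)^{1/3}$. The drift vanishes, so the process is a nonnegative local martingale on $[0,\tau^*)$. This $\rho$ therefore costs at most $u(x)$. ∎

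## 7. PROOFS FROM SECTION 4

### 7.1. Estimates for the Lost Information

In this subsection, $O(\cdot)$ for random quantities refers to every $L^q(P^\circ)$ norm, $q<\infty$. Let $X'$ be a copy of $X$ on $[0,h]$ that is conditionally independent of $X$ given $X_h=X'_h$. Write $G,G'$ for the corresponding values of $G_h$.

By (2.3), $G^{-1}G'=R_h^{-1}R'_h$, and
$$\frac d{ds}(R_s^{-1}R'_s)=(R_s^{-1}M_sR_s)(R_s^{-1}R'_s),\qquad M_s=A(X'_s)-A(X_s)=O(h^{1/2}).$$
Since $R_s=I+sA+O(h^{3/2})$, we get
$$G^{-1}G'=I+\int_0^h\big(M_s+s[M_s,A]\big)ds+O(h^3).$$
Expand $A(\cdot)$ to third order in the first term, and to first order in the second. This gives
$$G'=G(I+Z)+O(h^3),\qquad Z=Z_3+Z_4+Z_5,\quad Z_j\in\mathfrak n_j,\quad Z_j=O(h^{j/2}),\tag{7.1}$$
with $Z_3=\sum_l\int_0^h(X^l_s-X'^l_s)ds\,Y_l$. We set the $Z_j$ to zero on $\{|Z|>h\}$, which affects only the remainder.

**Proof of Lemma 4.1.** We may take $C_0=1$. Let $x=Gp$, $x'=G'p$, and $\bar x=\bar G_hp=E^\circ[x'\mid X]$. Jensen's inequality and (7.1) give the first claim. By concavity,
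$$2F(x)\ge F(\bar x)+F(2x-\bar x)\ge F(\bar x)+E^\circ[F(2x-x')\mid X].$$
Since $x$ and $x'$ have the same law, (7.1) yields
$$\mathcal I_hF(p)\le E^\circ\big[2F(Gp)-F(Ge^Zp)-F(Ge^{-Z}p)\big]+Ch^3|p|.$$

Let $s=(t\wedge1)/2$. Take $p=\tilde G\pi'$, where $\pi'\in\mathcal P$ and $\tilde G$ is an independent copy of $G_s$. Given $G$ and $Z$, the bracket equals $\Phi(\tilde G)-\Phi(e^Z\tilde G)$, where
$$\Phi(M)=F(GM\pi')-F(Ge^{-Z}M\pi'),\qquad|\Phi(M)|\le C|G||Z||M|.$$
By Lemma 8.1(a), its conditional expectation is at most
$$C|G||Z|\sum_{j=3}^5s^{-j/2}|Z_j|=O(h^3s^{-3/2}).$$
By homogeneity, $E_{\pi'}\mathcal I_hF(\Pi_s)\le Ch^3s^{-3/2}$. Apply the Markov property at time $t-s\ge t/2$, using $\mathcal I_hF\ge0$. ∎

**Proof of Lemma 4.2.** Constants may depend on $\delta$. A supergradient of $\mathcal T_sv$ at $\pi$ is the vector of risks of the rule that stops on the first visit to $S$ from time $s$ on. This rule equals $\tau^*_\pi$ unless $\tau^*_\pi<s$. If $U(\pi)\ge\delta/4$, that event has $P_i$-probability at most $Ce^{-1/(Cs)}$, by (2.3). So $D_s$ and its gradient, where it exists, satisfy a bound of the same form on $\{U\ge\delta/4\}$. Everywhere on $\mathbb R^d_+$, $D_s$ is Lipschitz uniformly in $s\le1$.

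Since $\mathcal T_{2s}v-\mathcal T_sv=E^\circ D_s(G_s\,\cdot)$, we have on $\mathbb R^d_+$
$$v(p)=\mathcal T_1v(p)-\sum_{j\ge1}E^\circ D_{2^{-j}}\big((G_{2^{-j}}p)^+\big),\tag{7.2}$$
where $^+$ is the coordinatewise positive part. The right side defines a function $\tilde v$ on a small neighbourhood in $\mathbb R^d$ of $\{\pi:U(\pi)\ge\delta\}$. There the $j$th integrand has $L^2$ norm at most $Ce^{-2^j/C}$, and the $j$th term has local Lipschitz constant at most $Ce^{-2^j/C}$.

Hence $\tilde v$ is Lipschitz. By Lemma 8.1(b), $Z\mapsto\tilde v(e^Zp)$ is smooth near $0\in\mathfrak n$, with derivatives of each order bounded uniformly in $p$. These derivatives are consequently continuous in $p$. This proves (b) and the bound on $D_h$.

For the remaining claims we may assume, by continuity, that $\pi'$ has positive coordinates. Let $x=G\pi'$ and $\bar x=\bar G_h\pi'$. Conditioning (7.1) on $X$ gives
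$$x=e^{\bar Z}\bar x+r,\qquad r=O(h^3),\qquad\bar Z=-G\,E^\circ[Z\mid X]\,G^{-1}=-\sum_lJ_lY_l+O(h^2).$$
Here $\bar Z\in\mathfrak n$, and the variables $J_l=\int_0^h(X^l_s-\frac shX^l_h)ds$ are independent $N(0,h^3/12)$.

Put $\varphi_p(Z)=\langle w(p),e^Zp\rangle-\tilde v(e^Zp)$. For positive $p$ this has a local minimum $0$ at $Z=0$. So, uniformly in $p$,
$$\varphi_p(Z)=\tfrac12\varphi_p''(0)[Z,Z]+O(|Z|^3).$$
Since $w(\bar x)$ depends only on $X_h$, we have $\mathcal I_hv(\pi')=E^\circ[\langle w(\bar x),x\rangle-v(x)]$. Discard the event that $|\bar x-\pi'|+|\bar Z|+|r|>h^{1/4}$, which contributes $O(h^4)$. On its complement,
$$\langle w(\bar x),x\rangle-v(x)=\varphi_{\bar x}(\bar Z)+\big[\langle w(\bar x),r\rangle-v(x)+\tilde v(x-r)\big].$$
The bracket is at most $C|r|$ in size, which completes (a).

In case (c), all supergradients near $\pi$ are close to $\nabla v(\pi)$. The bracket is then $o(1)|r|$, and
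$$h^{-3}\mathcal I_hv(\pi')\to\frac1{24}\sum_l\varphi''_\pi(0)[Y_l,Y_l].$$
For the same reason, $\langle w(\pi),\pi+sY_l\pi\rangle-v(\pi+sY_l\pi)=\varphi_\pi(sY_l)+o(s^2)$. This identifies the limit with (3.1). ∎

### 7.2. Growth and Nondegeneracy near the Stopping Set

**Proof of Lemma 4.3.** For $x\in\mathbb R^m$ let
$$F(x)=\langle w(\pi),e^{x\cdot H}\pi\rangle-v(e^{x\cdot H}\pi)\ge0.$$
We have $v\le\mathcal T_sv$ and $E^\circ|G_s-e^{X_s\cdot H}|\le Cs$. Hence $E^\circ F(X_s)\le Cs$ for $s\le1$.

On $\{|x|\le2\}$, $F$ is a supremum of functions with uniformly bounded second derivatives. So $F+C|\cdot|^2$ is convex there. For $|x|\le1$, it follows that $F(x)$ is at most $C|x|^2$ plus the average of $F$ over the ball of radius $|x|$ about $x$. That average is at most $CE^\circ F(X_{|x|^2})$. Thus $F(x)\le C|x|^2$.

With $\zeta_l=\langle g_a-w(\pi),H_l\pi\rangle$, we obtain
$$0\le U_a(e^{x\cdot H}\pi)\le U_a(\pi)+\zeta\cdot x+C|x|^2,\qquad|x|\le1.$$
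Taking $x=-\zeta/(2C)$, with $C$ large, proves (4.2). It follows that $U_a(e^{x\cdot H}\pi)\le2U_a(\pi)+C|x|^2$. In the setting of (4.3), equation (2.3) gives $|G_sG_t^{-1}-e^{(X_s-X_t)\cdot H}|\le Ch$, in either order of $s$ and $t$. Since $U_a$ is Lipschitz and homogeneous, (4.3) follows. ∎

**Proof of Lemma 4.4.** Define a continuous process $w_t$ on $[0,\tau^*]$ by
$$G_t^\top w_t+c\int_0^tG_s^\top f\,ds=E^\circ\Big[c\int_0^{\tau^*}G_s^\top f\,ds+G_{\tau^*}^\top g_{a^*}\,\Big|\,\mathcal F_t\Big].\tag{7.3}$$
By the Markov property, $w_t=w(\Pi_t)$ almost surely on $\{t<\tau^*\}$. So $\ell_t=g_a-w_t$ is a bounded, continuous subgradient of the convex function $U_a$ at $\Pi_t$.

Put $u_t=U_a(\Pi_t)$, $b_t=\langle b_a,\Pi_t\rangle$ and $\zeta^l_t=\langle\ell_t,H_l\Pi_t\rangle$. By the subgradient inequality and Riemann sums, $u-\int\langle\ell,d\Pi\rangle$ is nondecreasing. This identifies the martingale part of $u$, and Lemma 2.1 identifies its drift. By (2.2) and (4.2),
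$$du=b\,dt+z\cdot d\bar W,\qquad z=\zeta-u\bar\alpha,\qquad|z|^2\le Cu.$$

By (7.3), $G_t^\top\ell_t-\int_0^tG_s^\top b_a\,ds$ is a $P^\circ$-local martingale. Since the $H_l$ commute, $\frac d{dt}(G_t^{-1}H_lG_t)=G_t^{-1}Y_lG_t$. Apply the product rule and change measure. Under $P_\pi$, the drift of $\zeta^l$ is
$$\langle b_a,H_l\Pi\rangle+\langle\ell,Y_l\Pi\rangle,$$
which is bounded. So $z$ has bounded drift. Let $\Sigma$ be its diffusion matrix, on which we need no bound.

Let $y=|z|^2/u$ and
$$\Psi=u^{-1/4}|z|^2+\tfrac83\,b\,u^{3/4},\qquad|\Psi|\le Cu^{3/4}.$$
By Itô's formula, the drift of $\Psi$ equals, up to a bounded term,
$$u^{-1/4}\Big(|\Sigma|^2-\frac{z^\top\Sigma z}{2u}+\frac5{32}y^2-\frac12by+2b^2\Big),$$
where $|\Sigma|$ is the Frobenius norm. The first two terms in the bracket sum to at least $-y^2/16$. Also $\frac3{32}y^2-\frac12by\ge-\frac23b^2$. So the drift is at least $b^2u^{-1/4}-C$. After localization,
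$$E_\pi\int_0^{\tau^*}b^2u^{-1/4}dt\le C\big(u_0^{3/4}+E_\pi u_{\tau^*}^{3/4}+E_\pi\tau^*\big).$$
Finally, $E_\pi u_{\tau^*}\le u_0+CE_\pi\tau^*$ and $E_\pi\tau^*\le C\Lambda(\pi)\le C$. Jensen's inequality completes the proof. ∎

### 7.3. Proving Proposition 4.1 by Comparison with an Informed Agent

Let $\pi\notin S$, and let $k$ be a large power of two. Set
$$\eta=k^{-29/30},\qquad\beta=k^{-1/12},\qquad L=\log^3k.$$
We prove that
$$v_{11k}(\pi)-v(\pi)\le C\big(k^{-2}\Lambda(\pi)^{1/2}+\beta\log k\;\Delta_\eta(\pi)+k^{-3}\big).\tag{7.4}$$
The proposition follows by monotonicity of $v_k$ in $k$ and of $\Delta_\eta$ in $\eta$.

**Step 1. An auxiliary problem.** Let $T$ be the smallest power of four above $\log^2k$. We divide $[0,T]$ into *cells*. The first is $[0,k^{-2}]$. Each later interval $[4^j,4^{j+1}]$ is cut into cells of length $2^j/k$ if $j\le0$, and $8^j/k$ if $j>0$. There are at most $9k+1$ cells.

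A *step* is a dyadic subinterval of a cell, of length at least $k^{-3}$. It is *short* if it is not a whole cell.

In the auxiliary problem, the agent either stops or chooses a step starting at the current time, and observes $X$ at its end. The agent starts with $300$ tokens. Each short step independently costs a token with probability $q=k^{-0.98}$. Stopping is compulsory at time $T$ or when the tokens run out. The point of the tokens is that only boundedly many value functions occur at each time.

Let $F_r(t,\cdot)$ be the value with $r$ tokens at time $t$. Put $g=\min_a\langle g_a,\cdot\rangle$. Then $F_0=F_r(T,\cdot)=g$, and
$$F_r(t,\cdot)=\min\Big\{g,\ \min_{\text{steps }[t,t+h]}(\mathcal T_h\bar F+\mathcal I_h\bar F)\Big\}.\tag{7.5}$$
Here $\bar F=F_r(t+h,\cdot)$ for a whole cell, and $\bar F=((1-q)F_r+qF_{r-1})(t+h,\cdot)$ for a short step.

Any strategy takes more than $k$ short steps with probability at most $P(\mathrm{Bin}(k,q)<300)\le Ck^{-3}$. Stopping in that case, and fixing the randomization, gives
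$$v_{11k}(\pi)\le F_{300}(0,\pi)+Ck^{-3}.\tag{7.6}$$

By (5.1), the optimal Markov strategy for (7.5) has mean remaining duration at most $C$ from every state. Integer times are always decision times. The argument of Lemma 2.1 therefore bounds its mean duration under every $P_i$. So each $F_r(t,\cdot)$ is an infimum of linear functions with coefficients bounded uniformly in $k,r,t$.

**Step 2. An informed agent.** Consider an agent who knows $\Pi_t$ but must use steps and tokens. Call a step $[t,t+h]$ with $h>k^{-3}$ *critical* if either

- (I) $\eta\Lambda(\Pi_t)\le2Lh$; or
- (II) $\beta\eta\Lambda(\Pi_t)\le h$, and some $a$ has $U_a(\Pi_t)\le Lh$ and $|\langle b_a,\Pi_t\rangle|\ge\beta$.

Starting from the cells, bisect critical steps until none remain. The resulting step that starts at $t$ is determined by $\mathcal F_t$. The informed agent follows these steps. At the end of the one containing $\tau^*$, the agent stops with decision $a^*$, unless forced to stop earlier.

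Call a step of length $h$ *wild* if the squared oscillation of $X$ on it exceeds $h\log^2k$. From any time on, the conditional expected number of wild steps is at most $Ck^{-3}$. On all other steps (4.3) applies, and by (2.3) each $\langle b_a,\Pi\rangle$ varies by at most $\beta/2$.

**Step 3. The tokens suffice.** Fix a length $h$ and a stopping time $s$. We count, in conditional expectation given $\mathcal F_s$, the critical steps of length $h$ that start in $[s,\tau^*)$.

From the first step of type (I), the expected remaining time is at most $CLh/\eta$, by Lemma 2.1. So the count for type (I) is at most $1+CL/\eta$.

Fix $a$, and apply Lemma 4.4 from the first step of type (II) for that $a$. The integral there has conditional expectation at most $C(h/(\beta\eta))^{3/4}$. Each such step that is not wild and ends before $\tau^*$ contributes at least $h\beta^2(Lh)^{-1/4}/C$ to it. So the count for type (II) is at most
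$$C+CL^{1/4}\beta^{-11/4}\eta^{-3/4}\le Ck^{29/30}.$$

Every short step taken is half of a critical step. There are $O(\log k)$ lengths, and at most one step of each length straddles $s$. So the conditional expected number of short steps taken from $s$ on is at most $k^{0.97}$.

At time zero, and after each loss of a token, the probability of a further loss is therefore at most $qk^{0.97}=k^{-0.01}$. The tokens run out with probability at most $k^{-3}$. Also $P_\pi(\tau^*>T)\le Ck^{-3}$.

**Step 4. The delay is cheap.** Let $\sigma$ be the first multiple of $k^{-3}$ at which $U(\Pi)\le\eta\Lambda(\Pi)/2$. Use the stopping time $\sigma\wedge\tau^*$ at cost $c+\eta$, and $\tau^*$ at cost $c-\eta$. This gives
$$v^{c+\eta}(\pi)\le v(\pi)+\eta\Lambda(\pi)-\tfrac\eta2E_\pi[\Lambda(\Pi_\sigma);\sigma<\tau^*],\qquad v^{c-\eta}(\pi)\le v(\pi)-\eta\Lambda(\pi).$$
Adding these, $E_\pi[\Lambda(\Pi_\sigma);\sigma<\tau^*]\le2\Delta_\eta(\pi)/\eta$.

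Let $\Lambda^*$ be the maximum of $\Lambda(\Pi_t)$ over multiples $t$ of $k^{-3}$ in $[\sigma,\tau^*)$, or zero if there are none. The process $\Lambda(\Pi_{t\wedge\tau^*})$ is a bounded nonnegative supermartingale. Integrating its maximal inequality over levels above $k^{-3}$ gives
$$E_\pi\Lambda^*\le k^{-3}+C\log k\;\Delta_\eta(\pi)/\eta.\tag{7.7}$$

Let $[t,t+h]$ be the last step, so that $t<\tau^*\le t+h$. By Dynkin's formula, the delay costs
$$E_\pi\int_{\tau^*}^{t+h}\langle b_{a^*},\Pi_s\rangle ds.$$
The cases in which this step is wild or has length $k^{-3}$ contribute at most $Ck^{-3}$.

Otherwise (4.3) gives $U_{a^*}(\Pi_t)\le Lh$. Since (I) fails, $Lh<\eta\Lambda(\Pi_t)/2$. Thus $t\ge\sigma$ and $h\le\eta\Lambda^*$. Since (II) fails, either $h<\beta\eta\Lambda^*$, or $|\langle b_{a^*},\Pi\rangle|\le2\beta$ throughout the step. In both cases the integral is at most $C\beta\eta\Lambda^*$.

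By (7.7) and Step 3, the risk of the informed agent is at most
$$v(\pi)+C\beta\log k\;\Delta_\eta(\pi)+Ck^{-3}.\tag{7.8}$$

**Step 5. Removing the extra information.** Evaluate (7.5) at $\Pi_t$, bound the minimum by the step that the informed agent takes, and sum over the steps taken. Since $F_r\le g$, we find that $F_{300}(0,\pi)$ is at most (7.8) plus the expected sum of the terms $\mathcal I_h\bar F(\Pi_t)$.

These terms are nonnegative. We may therefore bound their sum by including every step, whether or not it is taken:
$$\sum_{r=0}^{300}\ \sum_{\text{all steps }[t,t+h]}E_\pi\big[\mathcal I_hF_r(t+h,\cdot)(\Pi_t);\,t<\tau^*\big].$$
The times are now deterministic, so Lemma 4.1 applies.

The steps in the first cell contribute at most $C\sum h^{3/2}\le Ck^{-3}$. In any other cell, the sum of $h^3$ over its steps is at most $4/3$ times the cube of its length. A cell starting at $t>0$ has length at most $t$, and at most $k^{-1}(t^{1/2}\vee t^{3/2})$. So the other cells contribute at most
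$$Ck^{-2}\int_0^\infty(t^{-1/2}+t^3)P_\pi(\tau^*>t/4)\,dt\le Ck^{-2}(E_\pi\tau^*)^{1/2}\le Ck^{-2}\Lambda(\pi)^{1/2},$$
by Cauchy–Schwarz and Lemma 2.1. Together with (7.6) and (7.8), this proves (7.4). ∎

## 8. APPENDIX A: INTEGRATION BY PARTS FOR THE FILTER

We use the linear case of the main estimate in the probabilistic proof of Hörmander's theorem (Norris, 1986; Nualart, 2006, Section 2.3).

**Fact (N).** Let $a_0,\dots,a_m$ be linear maps of a Euclidean space. Suppose that the vectors $y_1,\dots,y_m$ and their images under all products of these maps span the space. Let $X$ be a Brownian motion, and let
$$d\mathcal K_s=\mathcal K_s\Big(a_0\,ds+\sum_la_l\circ dX^l_s\Big),\qquad\mathcal K_0=I.$$
Then for each $t>0$ the matrix $\sum_l\int_0^t\mathcal K_sy_l\otimes\mathcal K_sy_l\,ds$ is almost surely invertible. Its inverse has moments of every order, bounded locally uniformly in the maps $a_l$.

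For $t\in(0,1]$, let $\mathsf d_t$ be the linear map of $\mathfrak n$ that multiplies $\mathfrak n_j\ominus\mathfrak n_{j-1}$ by $t^{-j/2}$. Thus $|\mathsf d_tZ|\le t^{-j/2}|Z|$ on $\mathfrak n_j$.

**Lemma 8.1.** *Let $\Phi$ be a continuous function of matrices with polynomial growth, and let $t\le1$. Norms are taken in $L^2(P^\circ)$.*

*(a) For $Z\in\mathfrak n$,*
$$\big|E^\circ[\Phi(e^ZG_t)-\Phi(G_t)]\big|\le C|\mathsf d_tZ|\sup_{0\le s\le1}\|\Phi(e^{sZ}G_t)\|.$$

*(b) The map $Z\mapsto E^\circ\Phi(G_te^Z)$ is smooth on a fixed neighbourhood of $0$ in $\mathfrak n$. Its derivatives of order $r$ are bounded by $C_rt^{-C_r}\|\Phi(G_te^Z)\|$.*

*Proof.* By approximation we may take $\Phi$ smooth with compact support. Let $a_0Z=[Z,A]$ and $a_lZ=[Z,H_l]$. Define maps of $\mathfrak n$ by
$$\mathcal K_sZ=\mathsf d_t\big(G_{ts}^{-1}(\mathsf d_t^{-1}Z)G_{ts}\big),\qquad s\le1.$$
They solve the equation in Fact (N), driven by $\tilde X_s=t^{-1/2}X_{ts}$, with coefficients $t\,\mathsf d_ta_0\mathsf d_t^{-1}$ and $t^{1/2}\mathsf d_ta_l\mathsf d_t^{-1}$.

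By the definition of $\mathfrak n_j$, these coefficients extend continuously to $t=0$. The spanning condition, with $y_l=H_l$, is clear for $t>0$. At $t=0$ it follows by induction on $j$, because $\mathfrak n_j/\mathfrak n_{j-1}$ is spanned by the images of $a_l\mathfrak n_{j-1}$ and $a_0\mathfrak n_{j-2}$. By compactness of $[0,1]$, the inverse of
$$\mathcal C=\sum_l\int_0^1\mathcal K_sH_l\otimes\mathcal K_sH_l\,ds$$
has all moments bounded uniformly in $t$. Hence $\mathcal K$ and $\mathcal C^{-1}$ are bounded in every Malliavin–Sobolev norm, uniformly in $t$.

The Malliavin derivative of $G_t$ with respect to $\tilde X^l_s$ is $G_t\,\mathsf d_t^{-1}\mathcal K_sH_l$. So the derivative of $G_t$ in the direction
$$\gamma^l_s=\langle\mathcal K_sH_l,\ \mathcal C^{-1}\mathcal K_1\mathsf d_tZ\rangle$$
equals $ZG_t$. The Skorokhod integral of $\gamma$ has $L^2$ norm at most $C|\mathsf d_tZ|$. Integration by parts gives
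$$\Big|\frac d{ds}E^\circ\Phi(e^{sZ}G_t)\Big|\le C|\mathsf d_tZ|\,\|\Phi(e^{sZ}G_t)\|,$$
which proves (a).

If the factor $\mathcal K_1$ is omitted from $\gamma$, the derivative of $G_t$ is $G_tZ$ instead. Integrating by parts $r$ times bounds all $r$-fold derivatives along invariant vector fields of the Lie group of $\mathfrak n$, at the cost of a power of $1/t$. Passing to exponential coordinates proves (b). ∎

## REFERENCES

Ankirchner, S., Jeanblanc, M., and Kruse, T. (2014). BSDEs with Singular Terminal Condition and a Control Problem with Constraints, *SIAM Journal on Control and Optimization* 52: 893–913.

Bayraktar, E., Ekström, E., and Guo, J. (2022). Disorder Detection with Costly Observations, *Journal of Applied Probability* 59; arXiv:2002.00930.

Bayraktar, E. and Kravitz, R. (2015). Quickest Detection with Discretely Controlled Observations, *Sequential Analysis* 34: 77–133.

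Bayraktar, E. and Wang, Y. (2025). On Hypoellipticity of Degenerate Operators in Testing and Detection Problems, arXiv:2510.22150.

Caffarelli, L. (1998). The Obstacle Problem Revisited, *Journal of Fourier Analysis and Applications* 4: 383–402.

Clark, J. M. C. (1978). The Design of Robust Approximations to the Stochastic Differential Equations of Nonlinear Filtering, in *Communication Systems and Random Process Theory*, Sijthoff and Noordhoff.

Clark, J. M. C. and Cameron, R. J. (1980). The Maximum Rate of Convergence of Discrete Approximations for Stochastic Differential Equations, in *Stochastic Differential Systems*, Berlin: Springer.

Dayanik, S. (2010). Wiener Disorder Problem with Observations at Fixed Discrete Time Epochs, *Mathematics of Operations Research* 35: 756–785.

Delbaen, F. and Schachermayer, W. (1994). A General Version of the Fundamental Theorem of Asset Pricing, *Mathematische Annalen* 300: 463–520.

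Dupuis, P. and Wang, H. (2005). On the Convergence from Discrete to Continuous Time in an Optimal Stopping Problem, *Annals of Applied Probability* 15: 1339–1366.

Dyrssen, H. and Ekström, E. (2018). Sequential Testing of a Wiener Process with Costly Observations, *Sequential Analysis* 37: 47–58.

Figalli, A., Ros-Oton, X., and Serra, J. (2020). Generic Regularity of Free Boundaries for the Obstacle Problem, *Publications Mathématiques de l'IHÉS* 132: 181–292.

Geng, J., Bayraktar, E., and Lai, L. (2014). Bayesian Quickest Change-Point Detection with Sampling Right Constraints, *IEEE Transactions on Information Theory* 60: 6474–6490.

Kusuoka, S. and Stroock, D. (1987). Applications of the Malliavin Calculus, Part III, *Journal of the Faculty of Science, University of Tokyo* 34: 391–442.

Liptser, R. and Shiryaev, A. (2001). *Statistics of Random Processes I*, Berlin: Springer.

Muller, M. (1956). Some Continuous Monte Carlo Methods for the Dirichlet Problem, *Annals of Mathematical Statistics* 27: 569–589.

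Müller-Gronbach, T. (2004). Optimal Pointwise Approximation of SDEs Based on Brownian Motion at Discrete Points, *Annals of Applied Probability* 14: 1605–1642.

Norris, J. (1986). Simplified Malliavin Calculus, in *Séminaire de Probabilités XX*, pp. 101–130, Berlin: Springer.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, Berlin: Springer.

Peskir, G. and Shiryaev, A. (2006). *Optimal Stopping and Free-Boundary Problems*, Basel: Birkhäuser.

Shiryaev, A. (1963). On Optimum Methods in Quickest Detection Problems, *Theory of Probability and Its Applications* 8: 22–46.
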